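\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tow}{\operatorname{tow}}

\title{Slime Trail is PSPACE-Complete on Boards\\ with $O(\log^* N)$ Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pham and Ferland (2026) proved that Slime Trail is PSPACE-complete on square grids and asked whether instances of bounded treewidth can be solved efficiently. We determine, up to a constant factor, how narrow a board can be in their theorem. As in their work, the number of goals is unrestricted. On boards with $N$ squares, some of them already slimed, the four-directional game is PSPACE-complete with only $4\log^* N+O(1)$ rows. The eight-directional game is PSPACE-complete with $O(\log^* N)$ rows, even in opening positions, where no square is slimed. Both games are solvable in polynomial time on boards with at most $\log^* N-O(1)$ rows. The algorithm works on all graphs and is fixed-parameter tractable in the treewidth. Its dependence on the treewidth is a tower of exponentials of linear height, and linear height is necessary unless $\mathrm{P}=\mathrm{PSPACE}$.
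\end{abstract}

\section{Introduction}

In Slime Trail, a game invented by Bill Taylor in 1992, two players take turns moving one token. The token can never return to a place it has left, and each player wants it to end on a goal of their own color. The game is a regular event in the Portuguese national championship of mathematical games.

Ferland and Burke \cite{fb} showed that the game is PSPACE-complete on planar graphs. Pham and Ferland \cite{pf} carried this result to the square grid, with either four or eight directions of movement. Their boards grow with the formula in both dimensions, and their last open question is whether restricted instances, such as those of bounded treewidth, can be solved efficiently. Their boards also use slimed squares as walls. In the eight-directional construction, about half of the squares or more are slimed before the first move.

Related problems give conflicting hints about the effect of width. Bodlaender \cite{bod93} solved Generalized Geography in linear time on graphs of bounded treewidth, whereas H{\o}ivik and V{\aa}gset \cite{hv} showed that Edge Geography is XNLP-hard when parameterized by pathwidth. The Quantified Boolean Formula (QBF) problem was shown to be PSPACE-complete at treewidth $O(\log^* n)$ by Pan and Vardi \cite{pv}, and then at constant pathwidth by Atserias and Oliva \cite{ao}. These formulas do not directly give narrow boards. A formula can be quantified in any order, but the token can cross a column of the board only as many times as there are rows.

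\subsection{Variants Studied in This Paper}

We study \emph{Cardinal Grid Slime Trail}, in which the token moves orthogonally, and \emph{Eight-Directional Slime Trail}, in which it moves like a chess king. As in \cite{fb,pf}, each player may have many goals, and our reductions use this freedom heavily.

\subsection{Our Contributions}

We show that both games pass from polynomial time to PSPACE-completeness at $\Theta(\log^* N)$ rows, where $N$ is the number of squares. For the cardinal game, our two bounds differ by a factor of four, up to additive constants. The algorithm answers the treewidth question of \cite{pf}, and the lower bound shows that no algorithm has elementary dependence on the treewidth and polynomial dependence on $N$, unless $\mathrm{P}=\mathrm{PSPACE}$. For eight-directional movement, we also remove all initial slime, so the game is hard from its first move on a full rectangle.

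Several ingredients come from earlier work. Comparing two numbers by recursively comparing the addresses of their bits is a standard device in non-elementary lower bounds \cite{stock,fg,pv}. Our crossover follows the Geography crossover of Lichtenstein and Sipser \cite{ls}, and our cardinal diode is a compact form of the one in \cite{pf}. The algorithm summarizes subgraphs by finitely many types, in the manner of \cite{bod93,hv}. The new parts are a planar comparison procedure that uses two tracks per round, the slime-free gadgets, and types that handle the reachability constraint at the cost of one exponential per boundary vertex.

\section{Game Rules}

A position consists of a graph, some vertices of which are Blue goals or Red goals, and a token on a non-goal vertex. Blue moves first. A move takes the token to a neighbor and deletes, or \emph{slimes}, the vertex it has left. When the token reaches a goal, the owner of that goal wins, whoever made the move. The \emph{reachability constraint} forbids any move after which no path leads from the token to a goal. A player with no legal move loses. We write $\bar P$ for the opponent of a player $P$.

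A \emph{board} is a rectangle of $N$ squares, each of which is free, slimed, or a goal. It is an \emph{opening position} if no square is slimed. The computational problem is to decide whether Blue has a winning strategy.

\section{Preliminaries}

\subsection{Complexity Background}

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$, and let $\log^* N$ be the least $k$ with $\tow(k)\ge N$. Under either movement rule, a board with $h$ rows has treewidth at most $h+1$, since adjacent squares are at most $h+1$ apart when the squares are listed column by column. For a graph with $N$ vertices and treewidth $w$, a tree decomposition of width $w$ can be found in time $2^{O(w^3)}N^{O(1)}$ \cite{bod96}.

We reduce from QBF, the PSPACE-complete problem of deciding whether a formula $Q_1x_1\cdots Q_nx_n:\phi$ is true, where $\phi$ is in conjunctive normal form \cite{sm}. We assume that $n\ge5$ and that no clause is empty.

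\subsection{Track Networks}

The reduction passes through a game played on a drawing.

\begin{definition}[Track Network]
A \emph{track network} is a directed graph drawn in the plane with polygonal arcs. Two arcs may cross, but no three pass through one crossing. Each vertex is a \emph{source} (one arc out), a \emph{sink} (one arc in), a \emph{fork} (one in, two out), or a \emph{merge} (two in, one out). Every sink, fork, merge, and crossing is colored Blue or Red.

A token leaves a designated source and follows the arcs, going straight through crossings. At a fork, the player of its color chooses the next arc. Play ends when the token reaches a sink or a point that it has already visited, which must be a merge or a crossing. The color of that point wins.
\end{definition}

We require that no segment is vertical and that vertices, bends, and crossings have distinct $x$-coordinates. The \emph{width} of a network is the largest number of points in which it meets a vertical line.

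\section{Main Results}

\begin{theorem}\label{thm:hard}
There is a constant $c$ such that the following problems, with any number of goals, are PSPACE-complete.
\begin{enumerate}
\item[(a)] Cardinal Grid Slime Trail on boards with at most $4\log^* N+c$ rows, with slimed squares allowed.
\item[(b)] Eight-Directional Slime Trail on opening positions with at most $c\log^* N$ rows.
\end{enumerate}
Part (b) remains true without the reachability constraint, whether having no move counts as a loss or as a draw.
\end{theorem}

\begin{proof}
A play has at most $N$ moves, so depth-first search uses polynomial space. For hardness, Lemma~\ref{lem:network} turns a formula with $n$ variables into a network of width at most $2\log^* n+O(1)$. Lemma~\ref{lem:cross} removes the crossings, and Lemmas~\ref{lem:cardinal} and~\ref{lem:king} produce the two boards. Both boards have $N\ge n$.
\end{proof}

\begin{theorem}\label{thm:alg}
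There is a constant $d$ such that Slime Trail on graphs with $N$ vertices and treewidth $w$ can be solved in time $\tow(w+d)\,N^{O(1)}$. In particular, both grid games are in P on boards with at most $\log^* N-d-2$ rows.
\end{theorem}

The second statement follows from the first because $\tow(\log^* N-1)<N$. We prove the first in Section~\ref{sec:alg}. The same inequality, applied to Theorem~\ref{thm:hard}(a), shows that the height of the tower is optimal up to a constant factor.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{PSPACE}$, there is no $\varepsilon<1/4$ for which Cardinal Grid Slime Trail can be solved in time $\tow(\lfloor\varepsilon h\rfloor)\,N^{O(1)}$, where $h$ is the number of rows. The same holds when $h$ is the treewidth.
\end{corollary}

\section{The QBF Reduction}

\subsection{Overview of the Reduction}

The usual reduction gives every occurrence of a literal its own wire back to its variable, and these wires make the board tall. We instead let Blue point to a true literal and to a literal of the selected clause, and claim that they are the same. The players then dispute this claim using numbers that shrink logarithmically in each round.

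Number the literals $0,\dots,2n-1$ and put $L_1=2n$. While $L_j>8$, put $\ell_j=\lceil\log_2L_j\rceil$ and $L_{j+1}=2\ell_j$. Let $r$ be the first index with $L_r\le8$. If $k\ge2$ and $L_j\le4\tow(k)$, then $L_{j+1}\le 4+2\tow(k-1)\le4\tow(k-1)$. Hence $r\le\log^* n$.

For $0\le p<L_j$, write $p[t]$ for bit $t$ of $p$, and define two subsets of $\{0,\dots,L_{j+1}-1\}$:
\[
A_j(p)=\{2t+p[t]:0\le t<\ell_j\},\qquad
B_j(p)=\{2t+1-p[t]:0\le t<\ell_j\}.
\]
Then $A_j(p)$ meets $B_j(q)$ if and only if $p\ne q$.

Let $P_j$ be Blue for odd $j$ and Red for even $j$. The \emph{label game} has the following rounds.
\begin{itemize}
\item In round $0$, the variables are set in order, the existential ones by Blue and the universal ones by Red. Red then selects a clause.
\item In round $1$, Blue selects a true literal $p_1$ and a literal $q_1$ of that clause.
\item In round $j$, for $2\le j\le r$, player $P_j$ selects $p_j\in A_{j-1}(p_{j-1})$ and $q_j\in B_{j-1}(q_{j-1})$.
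\end{itemize}
Player $P_r$ wins if $p_r=q_r$ and loses otherwise.

\begin{lemma}\label{lem:label}
Blue wins the label game if and only if the formula is true.
\end{lemma}

\begin{proof}
We claim that after round $j\ge1$, player $P_j$ has a winning strategy exactly when $p_j=q_j$. This holds for $j=r$. If it holds for $j+1$, then $P_{j+1}$ wins exactly when $A_j(p_j)$ meets $B_j(q_j)$, that is, when $p_j\ne q_j$. So it holds for $j$. Blue therefore wins after round $0$ exactly when the selected clause contains a true literal.
\end{proof}

\subsection{Construction of the Network}

We arrange the possible selections in two forests. The roots of the \emph{left forest} are the $2n$ literals, at level $1$. The roots of the \emph{right forest} are the clauses, at level $0$, and the children of a clause are its literals. For $1\le j<r$, a level-$j$ node with label $p$ has one child for each label in $A_j(p)$ if it is in the left forest, and one for each label in $B_j(p)$ if it is in the right forest.

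Give each node an interval of the $x$-axis. Intervals at the same level are disjoint, and a child's interval lies inside its parent's. The left forest lies to the left of the right forest, and the literals appear in the order $x_1,\neg x_1,x_2,\neg x_2,\dots$.

The network consists of \emph{sweeps} $0,\dots,r$, drawn from top to bottom in disjoint horizontal bands. Even sweeps run rightward and odd sweeps run leftward. The end of each sweep is joined to the beginning of the next by a U-turn beyond the forests.

A \emph{ladder} lets a player $P$ select one node from one level of one forest. It has two horizontal rails that span the forest and point in the direction of the sweep. For each node, a short slanted \emph{rung} inside its interval leads from a fork of color $P$ on the \emph{entry rail} to a merge on the \emph{exit rail}. The entry rail ends in a sink of color $\bar P$, so $P$ has to take a rung. The exit rail begins at an unused source. Away from the rungs, the rail in use tells us whether the selected node lies to the left or to the right.

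\subsubsection{Phase 1: Variable Setting and Clause Selection}

Sweep $0$ begins at the designated source and passes through one diamond for each variable. The diamond for $x_i$ spans the intervals of $x_i$ and $\neg x_i$. It consists of a fork, colored for the player who sets $x_i$, and two arcs, meaning true and false, that meet at a merge. The sweep ends with a ladder in which Red selects a clause.

\subsubsection{Phase 2: Label Selection}

For $1\le j<r$, sweep $j$ consists of two ladders in series, in which $P_j$ selects a level-$j$ node from each forest.

\subsubsection{Phase 3: Final Comparison}

Sweep $r$ begins with forks at which $P_r$ chooses among eight tracks, numbered $0,\dots,7$ and drawn one above another. Track $v$ consists of two ladders in series for level $r$, but it has rungs only for the nodes labeled $v$. It ends in a sink of color $P_r$.

\subsubsection{Probes}

It remains to tie each sweep to the one before it. A \emph{probe} of sweep $j\ge1$ is an arc that leaves this sweep at a fork of color $\bar P_j$, rises almost vertically through the band of sweep $j-1$, and ends in a sink just above that band. It leans slightly in the direction of sweep $j$, so it misses the part of that sweep already traveled. In the band above, it crosses two tracks, exactly one of which the token has used.

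A probe can therefore perform any test of which track was used. We color a crossing $P_j$ if its track passes the test and $\bar P_j$ if it fails. By taking the probe, $\bar P_j$ wins if the test fails and loses otherwise. We add two kinds of probes.
\begin{enumerate}
\item In the left ladder of sweep $1$, the rung of each literal has a probe. It crosses the diamond above and tests whether that literal is true.
\item Every other ladder of a sweep $j\ge1$ lies below a ladder of sweep $j-1$. In each gap between consecutive level-$(j-1)$ intervals of its forest, each of its two rails has a probe (Figure~\ref{fig:ladder}). The probe tests whether the node selected in sweep $j-1$ lies on the side of the gap that this rail indicates.
\end{enumerate}
Each rung, together with its probe if it has one, is placed in its own narrow vertical strip. So is each probe of the second kind. Colors that we have not specified are arbitrary, since no play ends at those points.

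\begin{figure}[htbp]
\centering
\begin{tikzpicture}[xscale=1.15]
\draw[->,thick] (0,3) -- (9,3);
\draw[->,thick] (0,2.4) -- (9,2.4);
\draw[<-,thick] (0,1.2) -- (9,1.2);
\draw[<-,thick] (0,0.6) -- (9,0.6);
\foreach \x in {1.3,4.3,7.3} {\draw[->] (\x,3) -- (\x+0.3,2.4);}
\foreach \x in {0.9,2.2,3.9,5.2,6.9,8.2} {\draw[->] (\x,1.2) -- (\x-0.3,0.6);}
\foreach \x in {3,6} {
  \draw[->,dashed] (\x+0.15,1.2) -- (\x+0.05,3.4);
  \draw[->,dashed] (\x-0.15,0.6) -- (\x-0.25,3.4);}
\node[right] at (9.1,2.7) {sweep $j-1$};
\node[right] at (9.1,0.9) {sweep $j$};
\end{tikzpicture}
\caption{Two consecutive ladders. The dashed probes force the lower selection to be a child of the upper one.}
\label{fig:ladder}
\end{figure}

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:network}
The network can be constructed in polynomial time and has width at most $2\log^* n+O(1)$. Blue wins on it if and only if the formula is true.
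\end{lemma}

\begin{proof}
A level-$1$ node has at most $r\ell_1^{\,r}=2^{O(\log\log n\,\log^* n)}$ descendants, so the forests have polynomial size. Each node contributes a constant number of rungs, probes, and crossings. Apart from rungs and probes, a vertical line meets each of the first $r$ bands at most twice and the last band a constant number of times. It meets at most one rung and one probe. A vertical line through the U-turns meets at most $r+1$ points. The width is thus at most $2r+O(1)$.

Two nodes at the same level of a forest are equal exactly when they lie on the same side of every gap at that level. Hence a player who completes a ladder with probes of the second kind passes all their tests exactly when the selected node is a child of the preceding selection. The probes of the first kind enforce that $p_1$ is true. So a completed sweep $j\ge1$ passes all its tests exactly when it represents a legal move in the label game. In sweep $r$, this move also has $p_r=q_r$.

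Let the winner of the label game follow a winning strategy, and take a probe exactly when its test fails. This player passes every test, so the opponent loses by taking a probe. The opponent also loses by failing a test or by taking no rung. Otherwise the play follows the label game up to sweep $r$. If the winner is $P_r$, then the winner chooses track $p_r=q_r$ and reaches its final sink. If not, no legal selection has $p_r=q_r$, and $P_r$ cannot complete any of the eight tracks without failing a test. Lemma~\ref{lem:label} finishes the proof.
\end{proof}

\section{Grid Gadget Implementations}

\subsection{Crossover Gadget}

\begin{lemma}\label{lem:cross}
The crossings of a network can be removed in polynomial time, preserving the winner and increasing the width by at most a constant.
\end{lemma}

\begin{proof}
Suppose that arcs $a$ and $b$ cross at a point of color $Z$. Replace the crossing by merges $m_a,m_b,m$ and forks $f,f_a,f_b$. Color $m$ and $f$ with $Z$, and the other four with $\bar Z$. Arc $a$ enters at $m_a$ and leaves from $f_a$, and arc $b$ enters at $m_b$ and leaves from $f_b$. The internal arcs are
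\[
m_a\to m,\quad m_b\to m,\quad m\to f,\quad f\to f_a,\quad f\to f_b,\quad f_a\to m_b,\quad f_b\to m_a.
\]
This is a hexagon $m_a,m,m_b,f_a,f,f_b$ with the chord $mf$. It is planar, and its four external arcs occur in the required cyclic order.

By symmetry, suppose that the token first enters along $a$. It passes through $m_a$ and $m$ to $f$. If $Z$ chooses $f_b$, then $\bar Z$ returns to $m_a$ and wins. So $Z$ chooses $f_a$. If $\bar Z$ now chooses $m_b$, the token returns to $m$ and $Z$ wins. So the token leaves along $a$. If it later enters along $b$, it passes through $m_b$ to $m$ and $Z$ wins, just as at the crossing.

We draw the gadgets so small that no vertical line meets two of them.
\end{proof}

\subsection{Tracks on a Board}

Both board constructions follow the same plan. Each vertex of a crossing-free network becomes a square, and each arc becomes a sequence of squares that may pass through gadgets called \emph{diodes}. Each of these \emph{track squares} has a designated \emph{mover}, the player who should move away from it. The token starts on the designated source.

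\begin{lemma}\label{lem:real}
The board and the network have the same winner if the following conditions hold.
\begin{enumerate}
\item[(i)] Movers alternate along arcs. The mover is Blue at the start, $Z$ at a fork or merge of color $Z$, and $\bar Z$ at a sink of color $Z$.
\item[(ii)] Outside the diodes, the mover may step along the track to an unslimed square, and every other move loses.
\item[(iii)] When an unused diode is entered forward, each player can force either a win or that the token leaves at the other end with the designated mover to play.
\item[(iv)] Every arc into a merge of color $Z$ contains a diode. If the last such diode is unused and is entered backward, $Z$ loses.
\end{enumerate}
\end{lemma}

\begin{proof}
By (ii), (iii), and the slime behind it, the token advances along its arc unless the player who deviates loses. The correct player chooses at each fork. On the first arrival at a merge of color $Z$, the other incoming arc is unused, so $Z$ loses by entering it and must take the outgoing arc. On a second approach, the merge is slimed. The token is then on the preceding square, whose mover is $\bar Z$, and $\bar Z$ loses by (ii). The same happens at a sink of color $Z$. Thus a winning strategy on the network also wins on the board.
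\end{proof}

In the cardinal game, the player to move is determined by the checkerboard color of the token's square. Every square that is neither a track square nor a slimed square of a diode will be a goal. We give it to the opponent of the player who could move onto it, so every step onto a goal loses.

\subsection{Diode Gadget}

The cardinal diode is the ring in Figure~\ref{fig:diode}. Let $Z$ be the mover on its even-numbered squares. Squares $2,4,6,7,8$ are adjacent to goals, while squares $3$ and $5$ are adjacent only to ring squares and slime.

\begin{figure}[htbp]
\centering
\texttt{\begin{tabular}{cccccc}
* & * & \# & * & * & *\\
* & 2 & 3 & 4 & o & o\\
o & 1 & \# & 5 & \# & *\\
* & 8 & 7 & 6 & * & *
\end{tabular}}
\caption{The cardinal diode, directed from $1$ to $4$. Here \texttt{o} is a track square, \texttt{\#} is slime, and \texttt{*} is a goal.}
\label{fig:diode}
\end{figure}

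Going forward, $\bar Z$ chooses between the routes $1,2,3,4$ and $1,8,7,6,5,4$. All these moves are legal because square $4$ remains reachable. If $Z$ does not leave the ring at $4$, play continues with $5,6,7,8$ or with $3,2$. In both cases $Z$ then has to step onto a goal. This gives (iii).

Going backward, $Z$ is to move at $4$, and $\bar Z$ keeps the token on the ring. Play is either $4,3,2,1,8,7,6$ or $4,5,6,7,8,1,2$. The one remaining ring square, $5$ or $3$, is now a dead end with no goal, so the reachability constraint forbids moving there. Again $Z$ has to step onto a goal. This gives (iv).

\subsection{Layout}

\begin{lemma}\label{lem:cardinal}
A crossing-free network of width $k$ can be converted in polynomial time into a cardinal board with at most $2k+O(1)$ rows and the same winner.
\end{lemma}

\begin{proof}
Scan the network from left to right. An \emph{event} is a vertex or a point where an arc reverses its horizontal direction. Between events, the network consists of at most $k$ strands in a fixed vertical order. We draw them along rows $2,4,6,\dots$.

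An event involves at most three consecutive strands. Before it, lift all higher strands by a sufficiently large constant number of rows. They are lifted one at a time, from the top down, in columns two apart, so no two strands touch. In the space obtained, draw the event as a dead end, a U-turn, or a T-junction. At a merge, also draw a diode on each incoming arc, reflected if necessary. Then lower the higher strands to their new standard rows, from the bottom up. Each event uses $O(k)$ columns, and all events reuse the same $O(1)$ extra rows.

Shifting a vertex or a diode by one column changes its movers, so we can arrange (i) and (iv). Surround the layout by a margin and fill all remaining squares with goals as described above. Outside the diodes, the only adjacencies between track squares are the intended ones, and every track square is adjacent to a goal. Hence (ii) holds, and Lemma~\ref{lem:real} applies.
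\end{proof}

\section{Extension to Eight-Directional Movement}

The rotation in \cite{pf} slimes every square of odd coordinate sum. Without slime we need other walls, and goals alone do not suffice: a goal next to track squares of both movers would give one of them an immediate win. We instead use free squares that neither player can afford to enter.

\subsection{Buffers and Wires}

A \emph{buffer} is a non-track square that is adjacent to track squares of both movers, or to the square \texttt{v} of a diode in Figure~\ref{fig:king}. Buffers are left free. Every other non-track square is a goal. If it is adjacent to a track square, it belongs to the opponent of that square's mover. If not, its color is arbitrary unless Figure~\ref{fig:king} prescribes it. We will arrange that
\begin{equation}\label{eq:buffer}
\text{every buffer is adjacent to goals of both colors.}
\end{equation}
A player who enters a buffer then loses on the next move.

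A straight wire consists of the squares $(i,i)$, with alternating movers. Its buffers are $(i,i+1)$ and $(i+1,i)$. The first is adjacent to the goals $(i-1,i+1)$ and $(i,i+2)$. These touch only the track squares $(i,i)$ and $(i+1,i+1)$, respectively, so their colors differ. The other side is symmetric, and \eqref{eq:buffer} holds. The same goals serve when the wire stops at a source or a sink.

\subsection{Turn, Junction, and Diode Gadgets}

Figure~\ref{fig:king} shows the other three patterns. Each may be rotated or reflected, and the two colors may be exchanged. The arms continue as straight wires. Every buffer in the figure has both a \texttt{B} and an \texttt{R} among its eight neighbors. For a buffer on the edge of a picture, one of these may be the next goal of the straight wire. Thus \eqref{eq:buffer} holds for all three patterns.

\begin{figure}[htbp]
\centering
\setlength{\tabcolsep}{4pt}
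\begin{tabular}{c@{\qquad}c@{\qquad}c}
\texttt{\begin{tabular}{cccccc}
* & * & * & * & * & *\\
* & * & R & B & * & *\\
* & B & . & . & R & *\\
R & . & r & b & . & B\\
. & b & . & . & r & .\\
r & . & R & B & . & b
\end{tabular}}
&
\texttt{\begin{tabular}{cccccc}
b & . & B & * & * & *\\
. & r & . & R & B & *\\
B & . & b & . & R & *\\
R & . & r & b & . & B\\
. & b & . & . & r & .\\
r & . & R & B & . & b
\end{tabular}}
&
\texttt{\begin{tabular}{cccccc}
* & * & * & R & . & r\\
* & R & B & . & b & .\\
B & . & . & u & . & R\\
R & . & v & b & . & B\\
. & b & . & . & R & *\\
r & . & R & B & * & *
\end{tabular}}
\\[8pt]
(a) Turn & (b) Junction & (c) Diode
\end{tabular}
\caption{The eight-directional gadgets. Each picture shows the squares $(x,y)$ with $-2\le x,y\le3$. Track squares \texttt{b} have mover Blue, and \texttt{r}, \texttt{u}, \texttt{v} have mover Red. The symbols \texttt{B} and \texttt{R} are goals, \texttt{*} is a goal of either color, and a dot is a buffer.}
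\label{fig:king}
\end{figure}

The turn joins the line $x-y=0$ to the line $x+y=1$. It has no unintended adjacencies between track squares.

The junction has a stem on the first line and two arms on the second. Its branch square $(0,0)$ represents a fork or a merge, and any of the three arms can be incoming or outgoing. The only unintended adjacency is between $(1,0)$ and $(0,1)$. Both squares have mover Blue and are adjacent to a Red goal, so Blue loses by moving from one to the other.

The diode runs forward along
\[
(-1,-1),\quad \texttt{v}=(0,0),\quad (1,0),\quad \texttt{u}=(1,1),\quad (2,2).
\]
Its only extra adjacency is between \texttt{v} and \texttt{u}. Going forward, Red cannot profit from moving directly to \texttt{u}, since Blue would step onto the goal $(0,2)$. By the time the token reaches \texttt{u} along the track, \texttt{v} is slimed. This gives (iii).

Going backward, Blue moves from $(2,2)$ to \texttt{u}, and Red answers by moving to \texttt{v}. Now Blue must move. No neighbor of \texttt{v} is a goal, and every unslimed neighbor is adjacent to a Red goal. Red wins, which gives (iv) for a Blue merge. Exchanging the colors handles a Red merge.

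The diode is one move longer than the straight wire it replaces, so it can also be used to correct parity.

\subsection{Layout}

\begin{lemma}\label{lem:king}
A crossing-free network of width $k$ can be converted in polynomial time into an eight-directional opening position with $O(k)$ rows and the same winner. The winner is also the same under the rule variants in Theorem~\ref{thm:hard}.
\end{lemma}

\begin{proof}
Take the orthogonal layout of Lemma~\ref{lem:cardinal} without its diodes, and enlarge each square to an $M\times M$ block, where $M$ is a large even constant. Up to rotation, a block is empty or contains a dead end, a straight piece, a bend, or a T-junction.

Redraw each of these finitely many pictures using segments of the \emph{rising} lines $x-y=2i$ and the \emph{falling} lines $x+y=2i+1$, for integers $i$. Make each branch point T-shaped. Let a track cross the side of a block along a fixed rising line near the midpoint of that side, so that adjacent blocks fit together. For large enough $M$, the bends, branch points, ends, and non-incident segments are as far apart as we wish, and every arc contains a long straight stretch.

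A rising line and a falling line meet at a point whose coordinates are both half-integers. The symmetries of the grid about $(\frac12,\frac12)$ give all orientations of the turn and the junction. We can therefore put these gadgets at all bends and branch points, and join them by straight wires.

Assign movers to the vertices as in (i). On each arc into a merge of color $Z$, insert a diode that defeats $Z$. Counting back from the merge, one of any two consecutive locations on a straight stretch has the required movers. If the length of an arc now has the wrong parity, insert one more forward diode, before any diode already on that arc. Finally, fill the rectangle, with a margin, by buffers and goals. No square is slimed.

Every track square is adjacent to a buffer or a goal, and the game ends one move after a buffer is entered. So the reachability constraint forbids none of the moves above, and no player is left without a move. The analysis of the gadgets gives (ii)--(iv), and Lemma~\ref{lem:real} applies. Every win in this analysis ends on a goal, so the rule variants do not affect it.
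\end{proof}

\section{An Algorithm for Bounded Treewidth}\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. First replace the goals by leaves: a non-goal vertex adjacent to a goal of some color receives a private goal leaf of that color. This does not change the game. We will shrink the graph by exchanging subgraphs that behave alike. The rules still make sense if the graph becomes disconnected or loses all goals of one color.

\subsection{Pieces and Their Types}

A \emph{piece} is a graph $H$ with a set $U$ of labeled non-goal \emph{boundary} vertices. No edge of $H$ joins two boundary vertices, and no goal leaf of $H$ is attached to one. A \emph{context} is a graph $C$ that shares exactly the vertices $U$ with $H$ and contains the token. In the game on $C\cup H$, moves along edges of $H$ are \emph{inner} and moves along edges of $C$ are \emph{outer}.

The \emph{summary} of a piece or a context records which pairs of boundary vertices, and which boundary vertices and some goal, are joined in it by a path containing no further boundary vertex. There are at most $2^{k^2}$ summaries when $|U|=k$. When boundary vertices are deleted, the new summary is the restriction of the old one. Since a path can be cut at its boundary vertices, the legality of an outer move depends on $H$ only through its summary, and the legality of an inner move depends on $C$ only through its summary.

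A \emph{visit} begins when a player $P$ makes an inner move from some $u\in U$. It continues until the game ends or a player \emph{exits}, by choosing to make an outer move. During a visit, only boundary vertices of $C$ are deleted. An exit is available at a boundary vertex $u'$ exactly when the summary of $C$ joins $u'$ to a goal, or to a surviving boundary vertex that can reach a goal without $u'$. Hence the visit is a game determined by $H$, $u$, $P$, and the summary of $C$.

\begin{definition}[Type]
Types are defined by induction on $|U|$. The \emph{record} of an exit consists of the exit vertex $u'$, the exiting player, and the type of the piece that remains when all visited vertices, including $u$ and $u'$, are deleted.

The \emph{type} of $H$ consists of its boundary labels, its summary, and the following data for each $W\subseteq U$, each $u\in W$, each player $P$, and each context summary on $W$. In the piece obtained by deleting $U\setminus W$, we note whether $P$ has a legal inner move from $u$. If so, we list all sets $S$ of records for which Blue can force the visit to end in a Blue win or in an exit with its record in $S$.
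\end{definition}

An exit vertex differs from the starting vertex of its visit. Records therefore involve only types with at most $|U|-2$ boundary vertices. Also, the type of $H$ determines the type of $H-u$ for every $u\in U$.

\begin{lemma}\label{lem:replace}
If $H$ and $H'$ have the same type, then $C\cup H$ and $C\cup H'$ have the same winner, for every context $C$ and either player to move.
\end{lemma}

\begin{proof}
We use induction on the number of vertices of $C$. Let the token be on $v$. The two games have the same legal outer moves. Each of them reaches a goal, or leads to the context $C-v$ with two pieces of the same type. By induction, it has the same outcome in both games.

If $v$ is a boundary vertex, there may also be inner moves. They exist in both games or in neither. The record of an exit determines what remains of $C$, which outer moves are then legal, and, by induction, who wins after each of them. So there is one set $S$ of records, common to both games, such that an exit is winning for Blue exactly when its record lies in $S$. If the current player is required to begin with an inner move, Blue wins exactly when $S$ is listed in the type under the summary of $C$. This is again the same in both games.
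\end{proof}

\begin{lemma}\label{lem:count}
There is a constant $e$ such that there are at most $\tow(k+e)$ types on a fixed boundary of size $k$.
\end{lemma}

\begin{proof}
Let $T_k$ be the largest number of types on a boundary of size at most $k$. We show that $4T_k^2\le\tow(k+e)$. For large $e$, this holds for $k\le1$. For $k\ge2$, put $b=\tow(k-2+e)$ and $a=\sqrt b/2$. Then $T_{k-2}\le a$ by induction, and $2^{(k+1)^2}\le a$ for all $k\ge 2$ if $e$ is large enough.

There are at most $2k\,2^kT_{k-2}\le a^2$ records. There are at most $2k\,2^k2^{k^2}\le a$ choices of $W$, $u$, $P$, and a context summary. Therefore
\[
T_k\le a\left(2^{2^{a^2}}+1\right)^a\le2^{2^{2a^2}}=2^{2^{b/2}},
\]
and $4T_k^2\le2^{2^b}=\tow(k+e)$.
\end{proof}

\subsection{Shrinking the Graph}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Find a rooted binary tree decomposition of the graph on the non-goal vertices, with width at most $w$, polynomially many nodes, and the token in the root bag. Each node $t$ defines a piece $H_t$. Its boundary is the bag of $t$, labeled $1,2,\dots$ in any order. Its other vertices are those that occur below $t$ but not in this bag, together with their goal leaves. It contains all edges incident with these other vertices. The rest of the graph is a context. By Lemma~\ref{lem:count}, such pieces have at most $T=(w+2)\tow(w+1+e)$ types.

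Suppose that the tree has height at least $T$. Choose a node of height exactly $T$ and a downward path of $T+1$ nodes from it. Their pieces have at most $3(w+1)2^{T+1}$ vertices each, and we compute their types by exhaustive search. Two nodes on the path, $t$ above $t'$, have the same type. Replace $H_t$ by $H_{t'}$, identifying boundary vertices by their labels, and replace the subtree at $t$ by the subtree at $t'$. The winner is unchanged by Lemma~\ref{lem:replace}, and the decomposition has fewer nodes and no greater width.

After polynomially many replacements, the height is less than $T$, and we solve the remaining game by exhaustive search. Each search takes time bounded by a fixed number of exponentials in $T$. The total time is $\tow(w+O(1))\,N^{O(1)}$.
\end{proof}

\section{Conclusion}

The hardness theorems of \cite{pf} hold on boards with $O(\log^* N)$ rows, and they cannot be extended to $o(\log^* N)$ rows unless $\mathrm{P}=\mathrm{PSPACE}$. The two bounds have the same source. Each pass of the token along the board lets the players compare exponentially larger numbers, and each vertex of a separator costs the algorithm one exponential. With eight directions of movement, hardness needs neither initial slime nor the reachability constraint.

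\subsection{Future Work}

\begin{enumerate}
\item The cardinal game is in P with $\log^* N-O(1)$ rows and PSPACE-complete with $4\log^* N+O(1)$ rows. What is the correct leading constant?
\item Is the cardinal game PSPACE-complete on opening positions? Our construction uses slime only for the three squares in each diode, but we do not know how to remove them.
\end{enumerate}

\end{document}
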